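# Controllability, Inertial-Only Estimation, and Tracking for Aerial Robots Tethered by a Taut Heavy Cable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an underactuated aerial robot in three dimensions whose center of mass is tied to the ground by a uniform, heavy, inextensible cable. The cable obeys its full nonlinear partial differential equation, without drag, and all motions are assumed smooth and taut. We prove that the onboard accelerometer and gyroscope, together with the applied thrust, determine the pose of the robot and the motion of the entire cable, up to a rotation about the vertical, once a transverse wave has made one round trip. No smallness or excitation is needed, and near any equilibrium no shorter time suffices. We also prove that, with unconstrained inputs, any two uniformly taut motions with four bounded derivatives of the cable force can be joined exactly in finite time, however far apart they are. These results yield an inertial-only controller that, with exact model and measurements, tracks any such motion exactly after a finite time, up to the same rotation. It succeeds whenever the motion survives the first round trip and some controller could succeed from there. Finally, a long enough record of any maneuver that starts at rest and leaves the initial vertical plane determines the mass of the robot and the density and length of the cable.

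## I. Introduction

A tether can serve an aerial robot as a position sensor. Lupashin and D'Andrea [2] used it to stabilize a vehicle from inertial measurements under a quasi-static assumption. Tognon and Franchi [1] removed that assumption for a planar vehicle on a straight massless link. They showed that elevation and link force form a flat output, and that an accelerometer and a gyroscope suffice to track it. A real tether, however, sags and carries waves. Its direction at the robot does not point to the anchor, and its state is infinite-dimensional. We ask whether the same sensors and actuators are still enough.

On the estimation side, the methods of [3], [4] account for sag through a static catenary and use tether angle sensors. The authors of [4] report errors when the cable dynamics are excited. Kotaru and Sreenath [5] prove that the anchor force is a flat output for a tether made of finitely many links, and leave the estimation of the cable state to future work. The predictive controller of [6] uses a continuum model and takes the cable state as given.

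On the control side, the flatness of cables goes back to Murray [7] and, for the linearized heavy chain, to Petit and Rouchon [8]. Knüppel and Woittennek [9] plan motions of a nonlinear heavy rope by solving a Cauchy problem in the space variable. Krstic [10] obtains rapid stabilization of the linear chain by full-state feedback. Exchanging space and time is also the basis of Li's local controllability and observability theory for quasilinear hyperbolic systems [11]. Global results for other wave equations include transfers between steady states [12] and the controllability of wave maps by internal forces [13]. We know of no global observability or controllability theorem of the kind proved here for the nonlinear cable.

For smooth taut motions of the model of Sec. II, we establish the following.

1. *Global observability.* The inertial record over one round trip determines the whole state up to a rotation about the vertical, with a Lipschitz estimate (Theorem 3). The time is sharp at every equilibrium (Theorem 4).
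2. *Global controllability.* Any two sustained motions, meaning uniformly taut with four bounded derivatives, can be joined in finite time (Theorem 2). Neither has to be near an equilibrium.
3. *Inertial-only tracking.* After the first round trip, a controller with exact inertial measurements can reach a sustained reference, up to that rotation, whenever a controller that knows the state can (Theorem 5).
4. *Identification.* One out-of-plane maneuver from rest determines the mass of the robot and the density and length of the cable (Theorem 6).

Two facts drive the proofs. First, the flat output and the measurements of [1] are the Cauchy data of one equation for the cable force, taken at its two ends. Second, a scaling symmetry deforms every sustained motion, through sustained motions of the same cable, into one that is nearly at rest relative to its tension. The integration along the cable is borrowed from [8], [9], [11]. Using a scaling to globalize a local result is in the spirit of Coron's work on perfect fluids [14].

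Sec. II gives the model. Sec. III proves flatness with the uniform estimates needed later. Sec. IV treats controllability, Sec. V the observer and the closed loop, and Sec. VI unknown parameters. Sec. VII concludes, and the Appendix treats the initial value problem.

## II. Dynamic Model and Control Problem

The world frame has its origin at the anchor, $e_3$ points upward, and $g>0$. The cable is perfectly flexible and inextensible, with length $L$ and constant linear density $\rho>0$. Drag and contacts are not modeled. Let $x(s,t)$ be the point at arc length $s$, $d=x_s$ the unit tangent, $T>0$ the tension, and $F=Td$ the *cable force*. Then

$$x(0,t)=0,\qquad \rho x_{tt}=F_s-\rho g e_3. \tag{1}$$

The robot has mass $m$, inertia $J$, attitude $R\in SO(3)$, and center of mass $p=x(L,\cdot)$. Its inputs are the thrust $f>0$ and the torque $\tau\in\mathbb R^3$. With the *thrust vector* $u=fRe_3$,

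$$m\ddot p=u-F(L,t)-mge_3,\qquad \dot R=R[\omega]_\times,\qquad J\dot\omega+\omega\times J\omega=\tau. \tag{2}$$

The state is $(d,d_t,R,\omega)$. The sensors return $\omega$ and $a=R^T(\ddot p+ge_3)$. We call $(f,a,\omega)$ the *record*.

Differentiating (1) in $s$ and setting $\mu=m/\rho$ gives

$$F_{ss}=\rho\,(F/|F|)_{tt}, \tag{3}$$

$$F_s(0,t)=\rho ge_3, \tag{4}$$

$$F(L,t)+\mu F_s(L,t)=u(t). \tag{5}$$

Conversely, (3)–(5) imply (1) and the first equation of (2) for $x=\int_0^s d$. The measurements become

$$F(L,t)=R\,(fe_3-ma),\qquad F_s(L,t)=\rho Ra. \tag{6}$$

The output to be tracked is the *anchor force* $y=F(0,\cdot)$. Its elevation and its norm are the counterparts of the elevation and the link force in [1].

We use the following terms.

- A *cable motion* on a time interval $I$ is a nowhere vanishing $C^\infty$ solution of (3), (4) on $[0,L]\times I$. Its thrust vector is defined by (5).
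- A *motion* is a pair $(F,R)$, where $F$ is a cable motion with $u\ne0$ and $R$ is smooth with $Re_3=u/|u|$. Its inputs are $f=|u|$ and the torque given by (2).
- $F$ is *$K$-bounded* if $T\ge1/K$ and its partial derivatives of orders $0$ to $4$ are bounded by $K$. A motion or cable motion is *sustained* if it is defined on a half-line $[t_1,\infty)$ and is $K$-bounded for some $K$.
- A *yaw rotation* is a constant $Q\in SO(3)$ with $Qe_3=e_3$.

The motions $(F,R)$ and $(QF,QR)$ have the same inputs and record. A yaw rotation can therefore never be observed.

The equilibria of the cable are the catenaries $E_c(s)=c+\rho gs\,e_3$, for those $c$ for which $E_c$ does not vanish on $[0,L]$. Sustained motions can be far from all of them. For example, let $P$ be the horizontal projection, take any $\Omega$ and any $c$ with $c\cdot e_3>0$, and solve

$$F_0''=-\rho\Omega^2PF_0/|F_0|,\qquad F_0(0)=c,\qquad F_0'(0)=\rho ge_3 .$$

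The vertical component of $F_0$ stays positive. Rotating $F_0$ about $e_3$ at rate $\Omega$ gives a sustained whirling motion of arbitrary speed.

**Problem.** *Given a sustained reference $(F^d,R^d)$ on $[0,\infty)$, reconstruct the state from the record and make the system follow the reference, both up to a yaw rotation.*

We need one preliminary result, proved in the Appendix. Write

$$|w|_k(t)=\sum_{i+j\le k}\|\partial_s^i\partial_t^jw(\cdot,t)\|_{L^2(0,L)}.$$

Smooth initial data $(d_0,d_1)$ for $(d,d_t)$, with $|d_0|=1$ and $d_0\cdot d_1=0$, are *compatible* with a smooth $u$ if the usual corner conditions of all orders hold (see the Appendix). This is automatic for data taken from a cable motion, however short. Constants may depend on the physical parameters unless stated otherwise.

**Proposition 1.**

*(a) Two $K$-bounded cable motions on a compact interval $I$ satisfy, for $t,t_0\in I$,*

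$$|\tilde d-d|_1(t)+\sup_s|\tilde T-T|(s,t)\le C(K,|I|)\Big(|\tilde d-d|_1(t_0)+\sup_I|\tilde u-u|\Big).$$

*(b) Let $\bar F$ be a cable motion on $[0,t_1]$. Suppose that $(d_0,d_1)$ is compatible with $u$ and that*

$$\eta=\|(d_0,d_1)-(\bar d,\bar d_t)(\cdot,0)\|_{C^8}+\|u-\bar u\|_{C^3}$$

*is small enough. Then these data generate a cable motion on $[0,t_1]$, and $\|F-\bar F\|_{C^3}\le C(\bar F)\,\eta$.*

## III. Flatness

### A. Propagation Along the Cable

In time, (3) is nonlocal, because the tension solves a boundary value problem at each instant. In the variable $s$ it is a local hyperbolic system. Set

$$U=(d,T,N,\alpha,\beta)=(d,T,T_s,d_s,d_t),\qquad q=T|\alpha|^2-\rho|\beta|^2 .$$

The component of (3) along $d$ is $T_{ss}=q$. Hence

$$d_s=\alpha,\quad T_s=N,\quad N_s=q,\quad \alpha_s=\frac{\rho\beta_t-2N\alpha-qd}{T},\quad \beta_s=\alpha_t. \tag{7}$$

We write this as $U_s=A(U)U_t+B(U)$. The eigenvalues of $A$ are $0$ and $\pm\lambda$, where

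$$\lambda=\sqrt{\rho/T}$$

is the inverse speed of transverse waves. With $S=\operatorname{diag}(I_5,TI_3,\rho I_3)$, the matrix $SA$ is symmetric and constant.

On a segment $s=s^*$, the Cauchy data $(F,F_s)$ determine $U$:

$$T=|F|,\quad d=F/T,\quad N=d\cdot F_s,\quad \alpha=(F_s-Nd)/T,\quad \beta=d_t. \tag{8}$$

Call $\mathcal D=\{t_-(s)\le t\le t_+(s)\}$ a *determinacy region* of $F$, based at $s^*$, if its two boundary curves move toward each other with slopes at least $\lambda$ as $s$ moves away from $s^*$.

**Lemma 1.** *Let $F,\tilde F$ be $K$-bounded solutions of (3) on a rectangle containing a determinacy region $\mathcal D$ of $F$. Then*

$$\sup_{\mathcal D}|\tilde U-U|\le C(K)\sup_{\mathcal D\cap\{s=s^*\}}|\tilde U-U|.$$

*Moreover, let $z$ be smooth with $|Tz_{ss}-\rho z_{tt}|\le C(|z|+|z_s|+|z_t|)$. If $z=z_s=0$ on the base of $\mathcal D$, then $z=0$ in $\mathcal D$.*

*Proof.* Since $\tilde U_t$ is bounded, $W=\tilde U-U$ satisfies $|W_s-A(U)W_t|\le C|W|$. The first five components of $W$ therefore have derivatives bounded by $C|W|$ along $dt/ds=0$. The same holds for $W_\alpha\pm\lambda W_\beta$ along $dt/ds=\mp\lambda$. Together these quantities control $|W|$.

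Traced back from a point of $\mathcal D$, all three curves stay in $\mathcal D$ until they reach the base. Integrating along them and applying Gronwall's inequality in $s$ gives the estimate. For the last claim, argue in the same way with $z$ and $z_s\pm\lambda z_t$. ∎

A smooth solution of (7) with $T>0$ and data of the form (8) gives back a solution of (3). Indeed $(\beta-d_t)_s=0$, so $\beta=d_t$ and $(Td)_{ss}=\rho d_{tt}$. Using $T_{ss}=q$, one finds that $e=|d|^2-1$ satisfies

$$\rho e_{tt}=Te_{ss}+2T_se_s+2T_{ss}e. \tag{9}$$

Its Cauchy data vanish, so $e=0$ by Lemma 1.

### B. Flatness with Respect to the Anchor Force

We use the classical local existence theorem for smooth symmetrizable quasilinear hyperbolic systems on the line [15], [16, Ch. 2]. Consider $H^2$ data whose values lie in a compact subset of the domain of the coefficients. They generate a solution on an interval whose length, like the $H^2$ bound of the solution, depends only on that set and on the $H^2$ norm of the data. Higher regularity persists on the same interval. By finite propagation speed, the theorem also holds in uniformly local Sobolev norms.

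For a given $K$, put $D=L\sqrt{2K\rho}$. This bounds the time a wave needs to cross the cable when $T\ge1/(2K)$.

**Lemma 2.** *Let $F$ be a $K$-bounded cable motion on $[t_a-D-1,\,t_b+D+1]$. Let $z$ be smooth and supported in $[t_a,t_b]$, with $\|z\|_{C^3}\le\eta$. Then $y+z$ is the anchor force of a cable motion $\tilde F$ on the same interval. It equals $F$ for $t\notin[t_a-D,t_b+D]$, has $\tilde T\ge1/(2K)$, and satisfies*

$$|\tilde U-U|+|\tilde U_t-U_t|\le C\|z\|_{C^3}. \tag{10}$$

*The constants $\eta>0$ and $C$ depend only on $K,\rho,L$ and $t_b-t_a$. In particular they do not depend on $g$.*

*Proof.* We seek $\tilde U=U+W$, where

$$W_s=A(U+W)W_t+\Phi,$$
$$\Phi=[A(U+W)-A(U)]U_t+B(U+W)-B(U).$$

Extend the coefficients $U,U_t$ to all $t\in\mathbb R$ by composing them with a smooth map into the given interval. Choose this map equal to the identity near $[t_a-D,t_b+D]$ and constant near $\pm\infty$. The datum $W(0,\cdot)$ is obtained from (8) with $(y+z,\rho ge_3)$. It is supported in $[t_a,t_b]$ and has $H^2$ norm at most $C\|z\|_{C^3}$. Gravity enters only through $|F_s(0,t)|\le K$.

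Fix $r>0$ so that $\|W\|_{H^2}\le r$ implies $\tilde T\ge1/(2K)$. The coefficients $U,U_t$ have two bounded time derivatives, and $\Phi$ vanishes at $W=0$. As long as $\|W\|_{H^2}\le r$, we therefore have

$$\|\Phi\|_{H^2}+\sum_{j\le2}\|[\partial_t^j,A(U+W)]W_t\|_{L^2}\le C\|W\|_{H^2}.$$

Let

$$\mathcal E(s)=\sum_{j\le2}\int \partial_t^jW\cdot S(U+W)\,\partial_t^jW\,dt .$$

The matrix $SA$ is constant and symmetric. The derivative $\partial_sS$ is bounded, since $\tilde T_s=\tilde N$. Hence $\mathcal E'\le C\mathcal E$. For small $\eta$ this keeps $\|W\|_{H^2}\le C\|z\|_{C^3}<r$, so the smooth local solution extends to $s=L$. The embedding $H^2\subset C^1$ gives (10).

Since $|\Phi|\le C|W|$ and the characteristic slopes are at most $D/L$, the argument of Lemma 1 shows that $W=0$ outside $[t_a-D,t_b+D]$. Thus $U+W$ solves (7) on the original interval. By (9) it defines a cable motion. ∎

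**Theorem 1 (Flatness).** *The anchor force parametrizes the cable motions in the following sense.*

*(a) If $T\ge T_0$ and $D_0=L\sqrt{\rho/T_0}$, then $y$ on $[t-D_0,t+D_0]$ determines $x(\cdot,t)$, $x_t(\cdot,t)$, $F(\cdot,t)$ and $u(t)$.*

*(b) Every small, smooth, compactly supported variation of $y$ is realized, as in Lemma 2.*

*(c) Let $y:\mathbb R\to\mathbb R^3$ be bounded together with all its derivatives, with $\inf|y|>0$, and let $\kappa>0$. If $\rho/\kappa$ is small enough, then $\kappa y$ is the anchor force of a sustained cable motion. For fixed $\rho,m$ and large $\kappa$, its thrust vector never vanishes.*

*Proof.* Part (a) is Lemma 1 with $s^*=0$, together with (4). Part (b) is Lemma 2.

For (c), put $\epsilon=\sqrt{\rho/\kappa}\le1$ and $F(s,t)=\kappa G(\epsilon s,t)$. The problem becomes

$$G_{\xi\xi}=(G/|G|)_{tt},\qquad G(0,t)=y(t),\qquad G_\xi(0,t)=\epsilon ge_3 .$$

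Local existence for (7) gives a solution on $[0,\xi_0]\times\mathbb R$, with $\xi_0$ and the bounds independent of $\epsilon$. It suffices to take $\epsilon L\le\xi_0$. On $[0,\epsilon L]$ we have $G_\xi=O(\epsilon)$ and $G=y+O(\epsilon^2)$. Hence $u=\kappa y+O(\rho+m)$. ∎

Where $u\neq0$, it determines $f$ and $Re_3$. The angle of the robot about its thrust axis then completes the flat output.

## IV. Control with Known State

### A. Splicing Nearby Motions

A *splice from $F$ to $G$* on $[0,h]$ is a cable motion equal to $F$ near $t=0$ and to $G$ near $t=h$. Successive splices concatenate smoothly.

**Lemma 3.** *Let $h(K)=4D+5$. Let $F,G$ be cable motions on $[0,h(K)]$, with $F$ being $K$-bounded. If $\varepsilon=\|y_G-y_F\|_{C^3}\le\eta(K)$, there are splices from $F$ to $G$ and from $G$ to $F$. At each time, each splice either equals $G$ or is within $C\varepsilon$ of $F$ in the sense of (10). The constants do not depend on $g$.*

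*Proof.* Take a cutoff $\chi$ supported in $[D+1,3D+4]$ and equal to $1$ on $[D+2,3D+3]$. Lemma 2 with $z=\chi\,(y_G-y_F)$ gives a cable motion $H$, equal to $F$ for $t\le1$.

The anchor forces of $H$ and $G$ agree on $[D+2,3D+3]$, and the tension of $H$ is at least $1/(2K)$. By Lemma 1, $H=G$ for $t\in[2D+2,2D+3]$. Follow $H$ up to this interval and $G$ afterward. Time reversal gives the other splice. ∎

### B. Joining Arbitrary Sustained Motions

**Theorem 2 (Global controllability).** *For every $K$ there is a time $\Theta(K)$ with the following property. Let $(F,R)$ and $(F^d,R^d)$ be any two $K$-bounded motions on $[t_1,\infty)$. Then there is a motion on $[t_1,\infty)$ that equals $(F,R)$ near $t_1$ and equals $(F^d,R^d)$ for all $t\ge t_1+\Theta(K)$.*

*Proof.* Take $t_1=0$. For $0<\sigma\le1$ and $r\ge0$ define

$$F^{\sigma,r}(s,t)=\sigma^{-1}F(\sigma s,\ r+\sqrt\sigma\,t),\qquad t\ge0. \tag{11}$$

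This is the Froude similarity that enlarges the piece $[0,\sigma L]$ to the full length. It multiplies both sides of (3) by $\sigma$ and leaves (4) unchanged. Thus $F^{\sigma,r}$ is a cable motion for the same $\rho,L,g$. We call $r$ its phase.

*Step 1: a small scale can be spliced to rest.* The field

$$G(s,t)=F(\sigma s,\ r+\sigma t)$$

is a $K$-bounded cable motion for the gravity $\sigma g$. If $\sigma\rho gL\le1/(2K)$, then $G^0(s)=y(r)+\sigma\rho gs\,e_3$ is an equilibrium for the same gravity. On $[0,h_0]$, with $h_0=h(K)$, their anchor forces differ by at most $C(K)\sigma$ in $C^3$.

The constants of Lemma 3 do not depend on gravity. We can therefore fix $\sigma=\sigma_0(K)<1$ so small that $G$ and $G^0$ can be spliced in both orders, for every $r$.

The map $H\mapsto\sigma_0^{-1}H(s,t/\sqrt{\sigma_0})$ sends cable motions for gravity $\sigma_0g$ to cable motions for gravity $g$. It sends $G$ to $F^{\sigma_0,r}$ and $G^0$ to $E_{y(r)/\sigma_0}$. These two can thus be spliced in both orders, in time $\sqrt{\sigma_0}\,h_0$.

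*Step 2: the scale can be changed in finitely many splices.* For $\sigma\in[\sigma_0,1]$, the fields (11) are $(K/\sigma_0)$-bounded. Let $h_1=h(K/\sigma_0)$. Since $y$ has four bounded derivatives, the anchor force $\sigma^{-1}y(r+\sqrt\sigma\,t)$ is a Lipschitz function of $\sigma$ with values in $C^3[0,h_1]$, uniformly in $r$.

Hence there is a partition $\sigma_0<\dots<\sigma_n=1$, depending only on $K$, such that $F^{\sigma_j,r}$ and $F^{\sigma_{j-1},r}$ can be spliced in both orders for every $r$. After a splice to $F^{\sigma,r}$, resetting the clock leaves the system on $F^{\sigma,\,r+\sqrt\sigma h_1}$. Uniformity in the phase allows the next splice to start there.

Descending through the partition and then using Step 1, we pass from $F$ to an equilibrium in time

$$\Theta_1=nh_1+\sqrt{\sigma_0}\,h_0.$$

Now apply the ascending splices to $F^d$. For any $r\ge0$, they lead in time $\Theta_1$ from $E_{y^d(r)/\sigma_0}$ to $F^d$ at phase $r+r_1$. Here

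$$r_1=\sigma_0h_0+h_1\sum_{j=1}^n\sqrt{\sigma_j}\le\Theta_1$$

does not depend on $r$.

*Step 3: matching the equilibria and the phase.* Both equilibria have their parameter in the shell

$$2\rho gL\le|c|\le K/\sigma_0 .$$

This shell is compact and connected, and its equilibria are $K'$-bounded for a common $K'$. By Lemma 3, any two of them are joined by a bounded number of splices. Waiting at rest if necessary, this takes a fixed time $\Theta_2(K)$.

Set $t_2=2\Theta_1+\Theta_2$ and start the ascent with $r=t_2-r_1$. The concatenation is a cable motion $H$ that equals $F$ near $0$ and equals $F^d$ for $t\ge t_2$, with no time shift.

*Step 4: avoiding zero thrust.* The zeros of the thrust vector $u$ of $H$ form a compact subset of $(0,t_2)$. Choose a cutoff $\chi$ supported in $(0,t_2)$ and equal to $1$ near that set. The smooth curve $u([0,t_2])$ has measure zero in $\mathbb R^3$, so there are arbitrarily small vectors $\nu$ outside it. For such $\nu$, the function $u-\chi\nu$ never vanishes.

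By Proposition 1, this thrust vector and the initial state of $H$ generate a cable motion $\tilde H$ on $[0,t_2+h_0]$. It equals $H$ near $0$ and is $O(|\nu|)$-close to $H$ in $C^3$. For small $\nu$, Lemma 3 splices it to $F^d$ on $[t_2,t_2+h_0]$. During this splice the thrust vector is within $O(|\nu|)$ of $u^d$, so it does not vanish.

*Step 5: the attitude.* Lift the resulting thrust direction to a smooth curve in $SO(3)$ that equals $R$ near $0$. This is possible because a circle bundle over an interval is trivial. For $t\ge t_2+h_0$ the lift has the form $R^d\exp(\gamma(t)[e_3]_\times)$ with $\gamma$ smooth. Cut $\gamma$ off over one unit of time. The theorem holds with $\Theta=t_2+h_0+1$. ∎

### C. Discussion on Controllability

Call a motion on $[0,t_1]$ *recoverable* if it extends to a sustained motion.

**Corollary 1.** *Fix a sustained reference. A motion on $[0,t_1]$ can be continued so as to coincide with the reference after a finite time if and only if it is recoverable.*

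*Proof.* Sufficiency is Theorem 2. Conversely, such a continuation is smooth and taut on a compact interval and equals the reference afterward, so it is sustained. ∎

The set of motions from which a reference can be reached is therefore the same for all sustained references. If the cable can be kept uniformly taut and bounded at all, it can be brought exactly to rest, or onto any whirling or periodic motion. The construction uses the sustained extension only on $[t_1,t_1+\Theta]$. Step 4 also shows that zero thrust, the singularity of the link-force controller in [1], is not an obstruction in three dimensions.

## V. Observer and Measurement-Feedback Control

### A. Observation of the Whole State

A compact interval $I$ *contains a round trip* of a motion if, for some $t_0\in I$, both solutions of

$$\theta_\pm'(s)=\pm\lambda(s,\theta_\pm(s)),\qquad \theta_\pm(0)=t_0,$$

remain in $I$ for $0\le s\le L$. A wave leaving the robot at time $\theta_-(L)$ then reaches the anchor at $t_0$ and returns at $\theta_+(L)$. If $T\ge T_0$, every interval of length $2L\sqrt{\rho/T_0}$ contains a round trip.

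**Theorem 3 (Global observability).** *Let $(F,R)$ and $(\tilde F,\tilde R)$ be motions on a compact interval $I$ that contains a round trip of the first. If their records coincide, they differ by a yaw rotation.*

*More generally, suppose that both are $K$-bounded and that $|\omega|,|\tilde\omega|\le K$. Let*

$$\varepsilon=\|\tilde f-f\|_{C^1(I)}+\|\tilde a-a\|_{C^1(I)}+\|\tilde\omega-\omega\|_{C^0(I)}.$$

*Then there is a yaw rotation $Q$ such that, on all of $[0,L]\times I$,*

$$|\tilde R-QR|+|\tilde x-Qx|+|\tilde x_t-Qx_t|+|\tilde F-QF|\le C(K,|I|)\,\varepsilon. \tag{12}$$

*Proof.* Any two motions on a compact interval satisfy the bounds for some $K$, so it suffices to prove (12).

Put $Q_0=\tilde R(t_0)R(t_0)^T$. Since

$$\frac{d}{dt}(\tilde RR^T)=\tilde R\,[\tilde\omega-\omega]_\times R^T,$$

we have $\|\tilde RR^T-Q_0\|_{C^1}\le C\varepsilon$. We do not yet know that $Q_0$ nearly preserves the vertical. However, gravity does not appear in (3), so $Q_0F$ solves (3) in any case.

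By (6), at $s=L$ the difference $\tilde F-Q_0F$ is $O(\varepsilon)$ in $C^1(I)$, and its $s$-derivative is $O(\varepsilon)$ in $C^0(I)$. By (8), the vectors $U$ of the two fields differ by $O(\varepsilon)$ there. Lemma 1, based at $s^*=L$, extends this bound to the triangle

$$\mathcal D=\{\theta_-(s)\le t\le\theta_+(s)\}.$$

The apex of $\mathcal D$ is the anchor at time $t_0$. There (4) gives

$$\rho g\,|e_3-Q_0e_3|=|\tilde F_s-Q_0F_s|(0,t_0)\le C\varepsilon .$$

Hence some yaw rotation $Q$ satisfies $|Q-Q_0|\le C\varepsilon$, and $QF$ is a cable motion.

The triangle contains the whole cable at time $t_0$, so $|\tilde d-Qd|_1(t_0)\le C\varepsilon$. Also $|\tilde u-Qu|\le C\varepsilon$ on $I$. Proposition 1(a) carries the estimate to every $t\in I$. Since $x=\int_0^sd$ and $F=Td$, this proves (12). ∎

The proof gives an observer that needs no initial guess.

1. Integrate the gyroscope from the identity to obtain a provisional attitude.
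2. Form the Cauchy data (6) with this attitude, and integrate (7) from the robot toward the anchor.
3. When the determinacy region reaches $s=0$, read the vertical as $F_s(0,t_0)/(\rho g)$ and rotate it onto $e_3$.
4. Propagate the state from $t_0$ to the current time with the known inputs.

For a record starting at time $0$, let $t_L$ be the first time at which $[0,t_L]$ contains a round trip. By Theorem 3, any motion with the same record on $[0,t_L]$ has the same $t_L$. The observer thus recognizes this time causally, and is exact from then on.

### B. Minimal Observation Time

Tension changes are transmitted instantly along an inextensible cable, so one might hope to observe the state sooner. In general this is impossible.

**Theorem 4.** *Let $E$ be an equilibrium with nonzero thrust, and let $2\delta=2\int_0^L\sqrt{\rho/|E|}\,ds$ be its round-trip time. For every $0<t_1<\delta$ there are two motions on $[-t_1,t_1]$ whose cable forces are arbitrarily $C^3$-close to $E$, and which have the same attitude and record but different robot positions at time $0$.*

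*Proof.* After a yaw rotation, $E=\bar T\bar d$ lies in the plane $e_2^\perp$. Choose $s_1>0$ with $\int_{s_1}^L\sqrt{\rho/\bar T}\,ds>t_1$, and a nonzero bump function $\varphi\ge0$ supported in $(0,s_1)$. For small $\varepsilon>0$ set

$$d_0=\cos(\varepsilon\varphi)\,\bar d+\sin(\varepsilon\varphi)\,e_2,\qquad d_1=0.$$

We first construct a compatible thrust vector with values in $e_2^\perp$. Starting from $d_0,d_1$, define formal power series in $t$ for $d$ and $T$ recursively by

$$T_{ss}=T|d_s|^2-\rho|d_t|^2,\qquad (T,T_s)(0,t)=(\bar T,\bar T_s)(0),\qquad \rho d_{tt}=(Td)_{ss}.$$

Each coefficient of $T$ solves a linear initial value problem in $s$. Induction on the order shows that the series are even in $t$, that they equal those of $E$ near $s=0$, and that $d\cdot e_2=0$ for $s\ge s_1$. By (9), they satisfy $|d|=1$.

Thus (4) holds formally, and (5) defines an even formal series for $u$ with coefficients in $e_2^\perp$. By Borel's lemma it is the Taylor series of a smooth $u$ with values in $e_2^\perp$ and $\|u-\bar u\|_{C^3}=O(\varepsilon)$. Proposition 1(b) gives a cable motion $F$ on $[0,t_1]$. Its even reflection in time is smooth.

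The component $\psi=d\cdot e_2$ solves the linear wave equation $\rho\psi_{tt}=(T\psi)_{ss}$. It has zero initial data on $[s_1,L]$ and satisfies the homogeneous condition $T\psi+\mu(T\psi)_s=0$ at $s=L$. For small $\varepsilon$, a wave needs longer than $t_1$ to travel from $s_1$ to $L$. By finite propagation speed, $\psi$ vanishes near $s=L$ for $|t|\le t_1$.

Let $\tilde F$ be the mirror image of $F$ in $e_2^\perp$. It is a cable motion, and it equals $F$ near $s=L$. Give both the same attitude, any smooth lift of $u/|u|$. By (5) and (6) their records coincide. Their positions satisfy

$$p(0)\cdot e_2=-\tilde p(0)\cdot e_2=\int_0^L\sin(\varepsilon\varphi)\,ds\ne0 .$$

Since the attitudes agree, no yaw rotation relates the two motions. ∎

### C. Closed-Loop System

Fix a sustained reference $(F^d,R^d)$ on $[0,\infty)$. The controller has three stages.

1. Apply any smooth preliminary input with $f>0$ until time $t_L$.
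2. Reconstruct the motion $(\hat F,\hat R)$ on $[0,t_L]$. Fix its free yaw rotation by making $\hat R(0)$ as close as possible to $R^d(0)$.
3. If the reconstructed motion is recoverable, choose a continuation that joins the reference, and apply the inputs of that continuation.

This law is causal and uses only the model and the record.

**Theorem 5 (Inertial-only tracking).** *Assume that the model and the measurements are exact.*

*(a) Suppose that the motion lasts until $t_L$. If it is then recoverable, the closed loop has a unique motion on $[0,\infty)$. For some yaw rotation $Q$ and some finite $t_f$,*

$$(F,R)=(QF^d,QR^d)\qquad\text{for all }t\ge t_f. \tag{13}$$

*If it is not recoverable, no continuation from $t_L$ achieves (13), even with knowledge of the state.*

*(b) Take the inputs of the reference as preliminary input. The choice in stage 3 can be made so that the following holds for some $\eta_0,t_f,C>0$. Let the initial state be compatible with this input and within $\eta\le\eta_0$ of that of the reference, the cable state being measured in $C^8$. Then the motion lasts until $t_L$, is recoverable, and satisfies (13). Moreover, for all $s$ and all $t\ge0$,*

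$$|x-x^d|+|x_t-x^d_t|+|F-F^d|+|R-R^d|+|\omega-\omega^d|\le C\eta .$$

*Proof.* (a) By Theorem 3, $(F,R)=(Q\hat F,Q\hat R)$ on $[0,t_L]$ for a yaw rotation $Q$. Recoverability is invariant under $Q$, so Corollary 1 provides the continuation required in stage 3. Its image under $Q$ continues the true motion and has the same inputs. By uniqueness for the attitude equations and Proposition 1(a), it is the only motion with these inputs and this initial state. This proves (13). The last claim is the necessity in Corollary 1.

(b) The normalization in stage 2 gives $|Q-I|\le C\eta$. Hence the normalized initial state is $O(\eta)$-close to that of the reference. Let the reference be $K$-bounded, and put $t_f=2D+h(K)$.

Under the reference torque, the attitude stays $O(\eta)$-close to $R^d$ in $C^3[0,t_f]$. So does the thrust vector to $u^d$. By Proposition 1(b), the preliminary input generates a motion on $[0,t_f]$ whose cable force is $O(\eta)$-close to $F^d$ in $C^3$. For small $\eta$ its tension is at least $1/(2K)$, and so $t_L\le2D$.

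Whenever the reconstructed initial state is this close to the reference, let the controller follow that motion until time $2D$ and splice it to $F^d$ on $[2D,t_f]$. By Lemma 3, the cable errors stay $O(\eta)$, and the thrust vector stays $O(\eta)$-close to $u^d$ in $C^1$.

Let $M(t)$ be the smallest rotation that takes the reference thrust direction to the planned one. Up to time $2D$ and slightly beyond, the attitude is $MR^d\exp(\gamma[e_3]_\times)$ with $\|\gamma\|_{C^1}=O(\eta)$. Extend $\gamma$ smoothly, with a bound of the same order, so that it vanishes near $t_f$.

This gives the required continuation and the estimate on $[0,t_f]$. For later times the estimate follows from (13), the boundedness of the reference, and $|Q-I|\le C\eta$. ∎

### D. Discussion on the Observer and the Controller

*1) Tracked quantities.* The elevation and the tension at the anchor are invariant under yaw rotations, so (13) tracks both exactly. This achieves the second control objective of [1] for a heavy cable in three dimensions. By Theorem 1(c), any elevation profile with bounded derivatives of all orders is an admissible reference if the tension is large enough.

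*2) Applicability.* If the preliminary input itself keeps the motion sustained, stage 3 consists of a finite-horizon simulation followed by the splices of Theorem 2. Otherwise it needs some other sustained extension, whose existence is the recoverability hypothesis. We do not claim that every motion is recoverable, or that every initial state survives the first round trip. The global transfer may pass through high tension, and actuator limits are not considered.

*3) Robustness.* Estimate (12) bounds the state error between any two $K$-bounded motions with nearby records, and Theorem 5(b) covers initial errors. Persistent noise in the closed loop is not analyzed.

## VI. Unknown Parameters

Automatic identification is listed as future work in [1]. At rest it is impossible, since the record does not depend on $L$. Any out-of-plane maneuver removes the ambiguity.

**Theorem 6 (Identification).** *Consider motions on $[0,t_1]$ of two systems with parameters $(m,\rho,L)$ and $(\tilde m,\tilde\rho,\tilde L)$ and the same $g$. Suppose that both are at rest on an initial interval and that their records coincide. For the first motion, let $\Pi$ be a vertical plane containing the initial cable, and let $D_0=L\sqrt{\rho/\min T}$.*

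*If $u(t)\notin\Pi$ for some $t\le t_1-2D_0$, then the parameters coincide and the motions differ by a yaw rotation.*

*Proof.* Extend both motions by rest to negative times. The gyroscope gives $\tilde R=QR$ with $Q$ constant. At rest $a=gR^Te_3$, so $Q$ is a yaw rotation, and we may assume $Q=I$. The two robots then have the same thrust vector and the same velocity.

Take $\Pi=e_2^\perp$. At rest the horizontal parts of $F$ and $u$ agree, so both cables start in $\Pi$. In each system, $v=x_t\cdot e_2$ and $\psi=d\cdot e_2$ satisfy

$$\rho v_t=(T\psi)_s,\qquad \psi_t=v_s,\qquad v(0,t)=0,\qquad v(L,t)=b(t), \tag{14}$$

$$u\cdot e_2=m\dot b+(T\psi)(L,t), \tag{15}$$

with the same function $b$.

Let $t_*$ be the last time up to which $b$ vanishes identically. Gronwall's inequality for $\int(\rho v^2+T\psi^2)\,ds$ gives $v=\psi=0$ for $t\le t_*$. By (15) and the hypothesis, $t_*<t_1-2D_0$. For $t>t_*$ put

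$$\bar b(t)=\max_{[t_*,t]}|b|>0 .$$

*Mass and density.* The variables $w_\pm=v\pm\psi/\lambda$ satisfy

$$|(\partial_t\mp\lambda^{-1}\partial_s)w_\pm|\le C(|w_+|+|w_-|).$$

Their sum is $0$ at the anchor and $2b$ at the robot. Let $\bar w(t)$ be the maximum of $|w_\pm|$ up to time $t$, and let $t-t_*$ be shorter than the time needed to cross the cable. Tracing characteristics back to $t_*$, with at most one reflection, gives

$$|w_-|\le C(t-t_*)\bar w,\qquad \bar w\le2\bar b+C(t-t_*)\bar w .$$

Thus $w_-=O((t-t_*)\bar b)$ for $t$ near $t_*$. At the robot, $T\psi=\sqrt{\rho T}\,(b-w_-)$. With $Z=\sqrt{\rho T(L,t_*)}$, subtracting the two versions of (15) yields

$$(m-\tilde m)\dot b+(Z-\tilde Z)b=O\big((t-t_*)\bar b\big). \tag{16}$$

If $m\ne\tilde m$, then $|\dot b|\le C\bar b$. Integration gives $\bar b\le C(t-t_*)\bar b$, which is impossible near $t_*$. So $m=\tilde m$.

Taking maxima in (16) now gives $|Z-\tilde Z|\le C(t-t_*)$, so $Z=\tilde Z$. By (6) the tensions at the robot agree, and therefore $\rho=\tilde\rho$.

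*Length.* The two cables now have the same Cauchy data at the robot. Suppose that $L\ne\tilde L$, and let $l=\min(L,\tilde L)$. Align the cables at the robot. By Lemma 1, their fields $F,F_s$ agree up to distance $l$ from it, for all $t\le t_1-D_0$.

At distance $l$ the shorter cable has its anchor, where $F_s=\rho ge_3$. By (1), the corresponding point of the longer cable has zero acceleration, so it stays at rest. The remaining piece of the longer cable thus has $v=0$ at both ends. The energy argument for (14) gives $\psi=0$ on this piece for $t\le t_1-D_0$.

Hence $\psi=\psi_s=0$ at distance $l$ from the robot, in both cables, for $t\le t_1-D_0$. Apply the last part of Lemma 1 to $\psi$ in the first cable. It gives $\psi=\psi_s=0$ at the robot for $t\le t_1-2D_0$. By (5), $u\cdot e_2=0$ at all these times, contrary to the hypothesis.

So $L=\tilde L$. The initial states and thrust vectors now coincide, and Proposition 1(a) completes the proof. ∎

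## VII. Conclusions

An accelerometer and a gyroscope remain sufficient when the massless planar link of [1] is replaced by a nonlinear heavy cable in three dimensions. For smooth taut motions they determine the entire infinite-dimensional state after one round trip, up to the unavoidable yaw rotation. With unconstrained inputs, all sustained motions are reachable from one another, and the two results combine into exact inertial-only tracking.

Slack phases, drag, elasticity, input limits and closed-loop noise remain to be treated. The method does not cover compression, where (7) ceases to be hyperbolic.

## Appendix: Proof of Proposition 1

We eliminate the constraint through the tension equation, as in [17], [18].

*Reformulation.* The components of (3)–(5) along $d$ are

$$-T_{ss}+|d_s|^2T=\rho|d_t|^2,\qquad T_s(0)=\rho g\,e_3\cdot d(0),\qquad (T+\mu T_s)(L)=u\cdot d(L). \tag{17}$$

The form $\int(T_s^2+|d_s|^2T^2)\,ds+T(L)^2/\mu$ is coercive on $H^1$, uniformly in $d$. So (17) defines a smooth $T$ for every smooth $d$, whether or not $|d|=1$. Equations (3)–(5) themselves read

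$$\rho d_{tt}-Td_{ss}=2T_sd_s+T_{ss}d, \tag{18}$$

$$d_s=\frac{\rho ge_3-T_sd}{T}\ \text{ at }s=0,\qquad d_s=\frac{(u-Td)/\mu-T_sd}{T}\ \text{ at }s=L. \tag{19}$$

Conversely, take a smooth solution of (17)–(19) with $T>0$, $|d_0|=1$ and $d_0\cdot d_1=0$. Then $e=|d|^2-1$ solves (9) with zero initial data and the homogeneous conditions

$$Te_s=-2T_se\ \text{ at }s=0,\qquad Te_s=-2(T_s+T/\mu)e\ \text{ at }s=L .$$

Hence $e=0$, and $Td$ is a cable motion.

Given $d_0,d_1,u$, equations (17) and (18) determine the Taylor series of $d$ and $T$ at $t=0$ recursively. The data are *compatible* if these series satisfy (19) to all orders.

*Tension estimates.* The embedding $H^1(0,L)\subset L^\infty$ gives

$$|vw|_j\le C|v|_j|w|_j\quad(j\ge1),$$
$$|vw|_j\le C\big(|v|_j|w|_{j-1}+|v|_{j-1}|w|_j\big)\quad(j\ge3). \tag{20}$$

The same bounds hold for each term of the Leibniz expansion. Put $\langle T\rangle_j=|T|_j+|T_s|_j+|T_{ss}|_j$.

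Differentiating (17) $j$ times in $t$ gives the same coercive problem for $\partial_t^jT$. Its data involve lower time derivatives of $T$, derivatives of $d$ of order at most $j+1$ in $L^2$, and boundary values of order at most $j$. Induction on $j$ bounds $\partial_t^jT$ in $H^2$, and the equation gives the remaining $s$-derivatives. Applied to the difference of two problems, this yields

$$\langle\tilde T-T\rangle_{k-1}\le C\big(|\tilde d-d|_k+\|\tilde u-u\|_{C^{k-1}}\big),\qquad k=1,4, \tag{21}$$

as long as $|d|_4$, $|\tilde d|_4$ and the $C^3$ norms of $u,\tilde u$ are bounded. For $k\ge5$, fixed $u$ and bounded $|d|_{k-1}$, the same argument with (20) gives

$$\langle T\rangle_{k-1}\le C_k(1+|d|_k). \tag{22}$$

*Linear estimate.* Consider $\rho w_{tt}-Tw_{ss}=H$, with Neumann data $w_s=\Gamma$ at the two ends, $T$ bounded below by a positive constant, and $|T|_3$ bounded. For small $\epsilon>0$, the energy

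$$\int_0^L\Big(\tfrac12\big(w^2+\rho w_t^2+Tw_s^2\big)+\epsilon\rho(L-2s)w_tw_s\Big)ds$$

is equivalent to $|w|_1^2$. Its derivative contains $-\frac{\epsilon L}{2}(\rho w_t^2+Tw_s^2)$ at each end. This absorbs the boundary flux $Tw_sw_t$ up to $C|\Gamma|^2$.

Apply this to $\partial_t^jw$ for $j\le k-1$. For $k=4$ the commutators are bounded by $C|T|_3|w|_4$. Recover the $s$-derivatives from the equation, using $|H|_{k-2}(t)\le C|w|_k(0)+C\int_0^t|H|_{k-1}$. Gronwall's inequality gives, for $k=1,4$,

$$|w|_k^2(t)\le C|w|_k^2(0)+C\int_0^t\Big(|H|_{k-1}^2+\sum_{j<k}|\partial_t^j\Gamma|^2\Big). \tag{23}$$

For $k\ge5$, suppose that $|w|_{k-1}$ and $|T|_{k-2}$ are bounded. By (20), the commutators are at most $C_k(|w|_k+|T|_{k-1})$. Then (23) still holds, with $|T|_{k-1}^2$ added under the integral.

*Part (a).* Subtract the two versions of (18), (19). By (21) and the trace inequality, the source and Neumann data for $\tilde d-d$ are bounded by $C(|\tilde d-d|_1+\sup|\tilde u-u|)$. Apply (23) with $k=1$ and Gronwall's inequality, in both time directions. Then (21) bounds $\tilde T-T$.

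*Part (b).* By the recursion, the Taylor coefficients of $d-\bar d$ of orders at most four are $O(\eta)$ in $C^4[0,L]$. In Borel's construction, the terms of higher order can be made arbitrarily small in $C^4$. So there is a smooth $d^0$ with the prescribed Taylor series and $|d^0-\bar d|_4\le C\eta$ on $[0,t_1]$.

Given $d^n$, define $T^n$ by (17). Let $d^{n+1}$ solve the linear Neumann problem with operator $\rho\partial_t^2-T^n\partial_s^2$, initial data $(d_0,d_1)$, and the right-hand sides of (18), (19) evaluated at $(d^n,T^n)$. If $d^n$ has the prescribed Taylor series, this problem satisfies the corner conditions of all orders. A one-dimensional linear wave equation with smooth coefficients and smooth compatible Neumann data has a smooth solution [19]. That solution again has the prescribed series.

Put $w^n=d^n-\bar d$. While $|w^n|_4$ stays below a fixed small number, (21) keeps $T^n\ge\frac12\min\bar T$. Then (21) and (23) give

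$$|w^{n+1}|_4^2(t)\le C\eta^2+C\int_0^t|w^n|_4^2 .$$

By induction $|w^n|_4^2\le C\eta^2e^{Ct}$. For small $\eta$, the required smallness therefore persists on $[0,t_1]$.

Let $k\ge5$, and suppose that $|d^n|_{k-1}$ is bounded uniformly in $n$. Then (20), (22) and the higher-order form of (23) give

$$|d^{n+1}|_k^2(t)\le C_k+C_k\int_0^t|d^n|_k^2 .$$

So all the norms $|d^n|_k$ are bounded uniformly in $n$. Finally, (21) and (23) with $k=1$ give

$$|d^{n+1}-d^n|_1^2(t)\le C\int_0^t|d^n-d^{n-1}|_1^2 .$$

The iterates thus converge in $|\cdot|_1$, and by the uniform bounds they converge in $C^\infty$. The limit solves (17)–(19) with $T>0$, so it is a cable motion. It satisfies $|d-\bar d|_4+\langle T-\bar T\rangle_3\le C\eta$, which implies $\|F-\bar F\|_{C^3}\le C\eta$. ∎
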